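\documentclass[11pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\dist}{\mathrm{dist}}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{prpstn}[thrm]{Proposition}
\newtheorem{dfntn}[thrm]{Definition}
\newtheorem{rmrk}[thrm]{Remark}

\begin{document}

\title{NP-hardness of jerk-limited velocity planning\\
with lower speed bounds or variable acceleration bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under speed and acceleration bounds, the feasible speed laws of a vehicle on a given path form a lattice, whose greatest element is optimal for every order reversing objective. We show that one constant upper bound on the tangential jerk makes the minimum-time problem NP-hard, for data written in binary. We give two reductions. One uses position-dependent acceleration bounds and needs no lower bound on speed or jerk. The other uses constant two-sided bounds on acceleration and jerk, and position-dependent two-sided speed bounds in a fixed band $[v_{\min},v_{\max}]$. For symmetric acceleration and jerk limits $A$ and $J$, any band with $v_{\min}<\min\{v_{\max}/3,\,A^2/(2J)\}$ suffices. In this second setting, hardness holds for every objective $\int\psi(v)\,ds$ with $\psi\in C^2$ and $\psi'<0$. Moreover, under the Strong Exponential Time Hypothesis, for no $\gamma<1$ can the minimum time be computed to accuracy $\varepsilon$ in time $\varepsilon^{-\gamma}$ times a polynomial in the input size.
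\end{abstract}

\section{Introduction}

Motion planners often choose a geometric path first and a speed law along it afterwards. One reason for this decomposition is that the second step is cheap. Consolini, Laurini, Locatelli and Minari~\cite{CLLM} explain this through lattice theory. Under speed and acceleration bounds, the feasible profiles are closed under pointwise minimum and maximum. Under a mild regularity assumption, the greatest profile is obtained from one forward and one backward differential equation. Their theorem covers, at no additional cost,
\begin{itemize}
\item[1.] acceleration bounds that depend on the position and may vanish;
\item[2.] lower speed bounds, besides upper ones;
\item[3.] any order reversing objective, in place of the travel time.
\end{itemize}

In this paper, we ask whether this generality can be kept when the jerk is bounded too. Writing the speed $v$ as a function of the arc-length $s$, on a compact interval $I$, we consider the problem
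\begin{subequations}\label{P}
\begin{align}
\inf_{v\in W^{1,\infty}(I),\ v>0}\quad & \Psi(v) \label{P:obj}\\
& v^-(s)\le v(s)\le v^+(s), && s\in I, \label{P:speed}\\
& a^-(s)\le v(s)v'(s)\le a^+(s), && s\in I, \label{P:acc}\\
& j^-\le v(s)\,(vv')'(s)\le j^+, && s\in I. \label{P:jerk}
\end{align}
\end{subequations}
The main objective is the travel time $T(v)=\int_I v^{-1}ds$. Apart from the convention $v>0$, the only addition to the model of~\cite{CLLM} is the scalar constraint~\eqref{P:jerk}, whose bounds are constants.

Previous works on jerk constraints are mainly algorithmic. Reference~\cite{PP} studies the structure of optimal profiles, \cite{CLM} proposes a sequential linearization method, and~\cite{WYHL} uses dynamic programming. For constant state bounds, \cite{WHJ} describes the time-optimal switching surfaces. Although the problem is nonconvex, there is much evidence that it is well behaved. Consolini and Locatelli~\cite{CL} introduce a convex relaxation of the discretized problem without lower speed bounds. They prove that it is exact under some assumptions and conjecture that it always is. The recent paper of Chen and Ding~\cite{CD} uses this relaxation to certify global optimality, up to very small gaps, on a large set of instances.

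The order structure is also known in the discretized setting. A lower jerk bound preserves the greatest element (see~\cite{CLM} for the linearized constraint and~\cite[Theorem~1]{CD} for the exact one), while an upper jerk bound destroys closure under the maximum~\cite[Remark~2]{CD}. This rules out one method of solution, but leaves room for others. NP-hardness is known when the path itself must be chosen in a graph~\cite{ACLL}. We are not aware of an earlier hardness result for Problem~\eqref{P}, in which the path is fixed and may be a straight line.

{\bf Statement of contribution:}
We show that each of features 1 and 2, on its own, makes the jerk-limited problem hard.
\begin{itemize}
\item With position-dependent acceleration bounds, minimizing $T$ is NP-hard whenever $j^+$ is finite, even if $v^-=0$ and $j^-=-\infty$. Finiteness of $j^+$ is also exactly the condition under which the greatest element can fail to exist (see Theorem~\ref{thm:one}).
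\item With constant acceleration bounds, finite $j^\pm$ and two-sided speed bounds, minimizing $T$ is NP-hard in every speed band satisfying condition~\eqref{eq:band} below. In this setting, no objective $\int_I\psi(v)\,ds$ with $\psi\in C^2$ and $\psi'<0$ escapes hardness, and the cost of computing the minimum time to accuracy $\varepsilon$ obeys a conditional lower bound of almost $1/\varepsilon$ (see Theorem~\ref{thm:two}).
\end{itemize}

Both reductions start from \textsc{Partition}. They rest on an elementary property of the standard S-curve: a deep dip in speed can occupy the same length of road as a shallow one, while all dips of intermediate depth need more. Related gaps in the attainable durations of jerk-limited motions are well known~\cite{BK}. The use of concavity to force binary choices is classical too~\cite{Sahni}. The new ingredients are two ways of adding up many such choices along the path, using only pointwise bounds.

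\emph{Notation}: Symbols $\wedge$ and $\vee$ stand for pointwise minimum and maximum, and functions are ordered pointwise. A prime on a profile is a derivative in $s$, and a dot is a derivative in time. We abbreviate ``almost everywhere'' as ``a.e.''.

\emph{Paper organization}: Section~\ref{sec:form} makes the problem and its encoding precise. Section~\ref{sec:main} states the two theorems, Section~\ref{sec:ex} illustrates their mechanism, and Section~\ref{sec:proofs} contains the proofs.

\section{Problem formulation}\label{sec:form}

A \emph{profile} is a positive Lipschitz function $v$ on $I$. The vehicle reaches position $s$ at time $t(s)=\int_{\min I}^s v^{-1}$, and we denote by $\nu$ its speed as a function of time, so that $\nu(t(s))=v(s)$. The acceleration is $\dot\nu=vv'$. Constraint~\eqref{P:acc} is required a.e., and~\eqref{P:jerk} means that $j^-\le\ddot\nu\le j^+$ in the sense of distributions. Equivalently, $vv'-j^-t(s)$ is nondecreasing and $vv'-j^+t(s)$ is nonincreasing, up to a null set. In terms of $w=v^2$, this reads
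\begin{equation}\label{eq:w}
2j^-w^{-1/2}\le w''\le 2j^+w^{-1/2}.
\end{equation}
We assume that $-\infty\le j^-<0<j^+\le+\infty$. An infinite bound imposes no condition. If both bounds are finite, feasible profiles are of class $C^1$.

Functions $v^\pm$ are continuous and non-negative. Functions $a^\pm$ are bounded and measurable, with $a^-\le0\le a^+$; they correspond to $\alpha^\pm/2$ in~\cite{CLLM}. A bound on the normal acceleration can be included in $v^+$. The objective $\Psi$ is \emph{order reversing} if $v_1\ge v_2$ implies $\Psi(v_1)\le\Psi(v_2)$. We denote the infimum in~\eqref{P} by $\Psi^*$, or by $T^*$ when $\Psi=T$.

\begin{dfntn}
An instance of Problem~\eqref{P} is \emph{rational} if $v^\pm$ are piecewise linear, $a^\pm$ are piecewise constant, and the endpoints of $I$, the breakpoints and the values that define these functions are rational. Its \emph{size} $N$ is the total binary length of these numbers. An algorithm \emph{approximates} $\Psi^*$ if, given a feasible rational instance and a rational $\varepsilon\in(0,1)$, it returns a rational number within $\varepsilon$ of $\Psi^*$.
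\end{dfntn}

The objective and the jerk bounds are fixed and are not part of the input. Finite jerk bounds are assumed to be rational.

\section{Main Results}\label{sec:main}

The first result identifies the side of the jerk constraint at which the lattice solution stops.

\begin{thrm}\label{thm:one}
Fix $j^-\in[-\infty,0)$ and $j^+\in(0,+\infty]$. The following statements hold:
\begin{enumerate}
\item[\textit{i.}] If $j^+=+\infty$, every feasible instance of Problem~\eqref{P} has a greatest feasible profile, which is optimal for all order reversing objectives.
\item[\textit{ii.}] If $j^+<+\infty$, some feasible rational instances have no greatest feasible profile. Moreover, given a feasible rational instance and a rational $\bar T$, it is NP-hard to decide whether $T^*\le\bar T$. Both claims hold even if $v^-=0$ and $a^+=-a^-$ takes only the values $0$ and $A$, for any fixed rational $A>0$.
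\end{enumerate}
\end{thrm}

Part \textit{i.} is the continuous counterpart of~\cite[Theorem~1]{CD} and is included for comparison. Part \textit{ii.} covers the case $j^-=-\infty$, in which the feasible set is still closed under $\wedge$ (see Proposition~\ref{prop:lattice}). Hence, this half of the lattice structure does not prevent hardness.

In the second result the acceleration bounds are constant and the speed stays away from zero. For finite $j^+$, set
\[
\kappa=j^+/|j^-|,
\]
with $\kappa=0$ if $j^-=-\infty$.

\begin{thrm}\label{thm:two}
Let $j^\pm$ be finite, and fix positive rationals $A$, $v_{\min}$, $v_{\max}$ such that
\begin{equation}\label{eq:band}
v_{\min}<\min\left\{\frac{v_{\max}}{2+\kappa},\ \frac{A^2}{2j^+}\right\}.
\end{equation}
On the class of feasible rational instances with $a^\pm=\pm A$ and $v_{\min}\le v^-\le v^+\le v_{\max}$, the following statements hold:
\begin{enumerate}
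\item[\textit{i.}] It is NP-hard to decide whether $T^*\le\bar T$, for a given rational $\bar T$.
\item[\textit{ii.}] Let $\Psi(v)=\int_I\psi(v(s))\,ds$, where $\psi\in C^2((0,\infty))$ is any function with $\psi'<0$. Unless $\mathrm{P}=\mathrm{NP}$, no algorithm approximates $\Psi^*$ in time polynomial in $N$ and $\log(1/\varepsilon)$.
\item[\textit{iii.}] Under the Strong Exponential Time Hypothesis (SETH), there is no $\gamma\in[0,1)$ for which an algorithm approximates $T^*$ in time $\varepsilon^{-\gamma}\,(N+\log(1/\varepsilon))^{O(1)}$.
\end{enumerate}
\end{thrm}

In particular, unless $\mathrm{P}=\mathrm{NP}$, neither class of minimum-time problems has an exact convex reformulation that can be built and solved in time polynomial in $N$ and $\log(1/\varepsilon)$.

\begin{rmrk}
The reductions prove NP-hardness in the weak sense. They do not exclude running times polynomial in $1/\varepsilon$, and they do not show that feasibility is hard to decide. We leave open the speed bands that violate~\eqref{eq:band}, and the case in which $v^-=0$ and $a^\pm$ are constant. Nor do we decide the conjecture of~\cite{CL}, which concerns a discretized problem.
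\end{rmrk}

\emph{Proofs of the results.}
Theorem~\ref{thm:one} follows from Propositions~\ref{prop:lattice} and~\ref{prop:hardzones}, and Theorem~\ref{thm:two} from Proposition~\ref{prop:hardband} (see Section~\ref{sec:proofs}).

\section{Examples}\label{sec:ex}

Let $j^\pm=\pm1$. By Proposition~\ref{prop:ramp} below, rising from a minimum speed $m$ to a maximum speed $M$, with zero acceleration at both ends, takes a length of at least
\[
D(m,M)=(M+m)\sqrt{M-m}.
\]
Equality holds only for the S-curve, which lasts $2\sqrt{M-m}$. Function $D(\cdot,M)$ is strictly concave, with its maximum at $M/3$. For instance,
\[
D\left(\tfrac{11}2,\tfrac{19}2\right)=D\left(\tfrac12,\tfrac{19}2\right)=30.
\]
Thus, a vehicle moving at speed $19/2$ can slow down to $11/2$, or to $1/2$, and recover its speed in a length of exactly $60$. The two dips last $8$ and $12$, respectively. Both satisfy $|\dot\nu|\le3$ and $|v'|\le\sqrt{2v-1}/v\le1$.

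As a first example, let $I=[-1,60n+1]$, $a^\pm=\pm3$, and
\[
v^-(s)=\tfrac12\vee\left(\tfrac{19}2-\dist(s,E)\right),\qquad
v^+(s)=\tfrac{19}2\wedge\left(\tfrac{11}2+\dist(s,F)\right),
\]
where $E=[-1,0]\cup\{60,120,\dots,60n\}\cup[60n,60n+1]$ and $F=\{30,90,\dots,60n-30\}$. A feasible profile has speed $19/2$ and zero acceleration on $E$. On each cell $[60(i-1),60i]$, its minimum $m$ lies in $[1/2,11/2]$ and satisfies $2D(m,19/2)\le60$. By strict concavity, $m$ is an endpoint of this interval, and the profile is one of the two dips. Conversely, any sequence of these dips is feasible. Hence, \emph{the feasible set consists of exactly $2^n$ profiles}. Each of them is isolated, and their travel times range from $8n+4/19$ to $12n+4/19$.

In this example the shallow dip is always preferable. To prove Theorem~\ref{thm:two}, we make each deep dip slightly shorter than the corresponding shallow one, and we let the peaks move a little. The vehicle must then decide where to spend time in order to save length.

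As a second example, let $I=[-3000,3060]$, $v^-=0$ and $v^+(s)=\frac{19}2\wedge(\frac{23}8+|s-30|)$. Let $a^\pm=\pm3$ on $(0,60)$ and $a^\pm=0$ elsewhere, so that the speed is constant on two zones of length $3000$. Suppose that the vehicle never goes below the lowest speed limit, $23/8$. Since $D(23/8,73/8)=30$, its speed is at most $73/8$ on one of the zones, and
\[
T\ge3000\left(\tfrac8{73}+\tfrac2{19}\right)>3000\cdot\tfrac4{19}+12 .
\]
The right-hand side is the travel time of the feasible profile that dips to $1/2$. Here a deep dip pays off by allowing higher speeds on the neighboring zones. The proof of Theorem~\ref{thm:one} chains many such trade-offs.

\section{Proofs}\label{sec:proofs}

\begin{prpstn}\label{prop:lattice}
If $j^+=+\infty$, the feasible set of Problem~\eqref{P} is closed under $\vee$ and, if not empty, has a greatest element. If $j^-=-\infty$, it is closed under $\wedge$.
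\end{prpstn}

\begin{proof}
Both operations preserve~\eqref{P:speed} and~\eqref{P:acc}. Let $j^+=+\infty$, let $j^-$ be finite, and set $g(w)=2j^-w^{-1/2}$. Let $w_1,w_2$ be squares of feasible profiles, let $w=w_1\vee w_2$, and fix $\delta>0$. Near a point where $w_1\ne w_2$, we have $w''\ge g(w)$ by~\eqref{eq:w}. Near a point $s_0$ where $w_1=w_2$, both functions $w_i(s)-(g(w(s_0))-\delta)s^2/2$ are convex. So is their maximum, and thus $w''\ge g(w)-2\delta$ near $s_0$. Inequalities between distributions are local and $\delta$ is arbitrary, so $w''\ge g(w)$. The proof for $\wedge$ is symmetric.

Finally, the feasible profiles that lie above a given one are uniformly bounded, equi-Lipschitz and closed under uniform limits. One of them maximizes $\int_Iv$. By closure under $\vee$, it lies above every feasible profile.
\end{proof}

From now on, $j^+$ is finite. For a rational $\omega>0$, multiply times by $\omega$, accelerations by $j^+\omega$, speeds by $j^+\omega^2$ and lengths by $j^+\omega^3$. This maps the problem with jerk bounds $-1/\kappa$ and $1$ to the problem with bounds $j^-$ and $j^+$. It preserves rational instances and the class of objectives in Theorem~\ref{thm:two}. Hence, we assume that
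\[
-1/\kappa\le\ddot\nu\le1,\qquad\text{and we set}\quad k=1+\kappa .
\]
The value of $\omega$ will be chosen separately for each reduction.

\begin{dfntn}
Let $0\le m<M$ and $\theta=\sqrt{2(M-m)/k}$. The \emph{ramp} from $m$ to $M$ is the speed law
\[
\nu(t)=\begin{cases}
m+t^2/2, & \text{if } 0\le t\le\theta,\\
M-(k\theta-t)^2/(2\kappa), & \text{if } \theta<t\le k\theta .
\end{cases}
\]
The second piece is absent if $\kappa=0$.
\end{dfntn}

On a ramp, $\dot\nu=\rho(\nu)\le\theta$, where
\[
\rho(y)=\sqrt{2(y-m)}\wedge\sqrt{2(M-y)/\kappa}
\]
and the second term is omitted if $\kappa=0$. For a continuous function $\phi$, the integral of $\phi(\nu)$ over the ramp is
\begin{equation}\label{eq:R}
R_\phi(m,M)=\int_m^M\frac{\phi(y)}{\rho(y)}\,dy
=\theta\int_0^1\left[\phi\left(m+\tfrac{\theta^2r^2}2\right)+\kappa\,\phi\left(M-\tfrac{\kappa\theta^2r^2}2\right)\right]dr .
\end{equation}
The choices $\phi(y)=1$ and $\phi(y)=y$ give the duration $\tau(m,M)=k\theta$ and the length
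\begin{equation}\label{eq:D}
D(m,M)=k\theta\left(M-\frac{k+1}6\,\theta^2\right)=\sqrt{2k(M-m)}\;\frac{(2k-1)M+(k+1)m}{3k}.
\end{equation}
Both are smooth for $m<M$, including at $m=0$, and increasing in $M$. Function $D(\cdot,M)$ is strictly concave, with its maximum at $M/(k+1)$.

If $m>0$, a distance $x$ along the ramp takes time at most $x/m$. Therefore,
\begin{equation}\label{eq:flat}
\begin{aligned}
v&\le m+x^2/(2m^2) &&\text{within distance $x$ of the lower end},\\
v&\ge M-x^2/(2\kappa m^2) &&\text{within distance $x$ of the upper end, if $\kappa>0$}.
\end{aligned}
\end{equation}

The next proposition compares an arbitrary profile with a ramp. The profile need not be monotone or have finitely many arcs. The pointwise estimate in the proof is the classical one of Landau and Glaeser.

\begin{prpstn}\label{prop:ramp}
Let $v$ be a profile that satisfies~\eqref{P:jerk} and has a local minimum $m$ at an interior point $q$ of $I$. Let $p\in I$ be such that $v\ge m$ between $q$ and $p$ and, if $\kappa>0$, $v'(p)=0$. Assume that the maximum $M$ of $v$ between $q$ and $p$ exceeds $m$. Then, for every continuous $\phi\ge0$ on $[m,M]$,
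\[
\int\phi(\nu)\,dt\ge R_\phi(m,M),
\]
where the integral is over the time spent between $q$ and $p$. If $\phi>0$, equality holds only if the motion from $q$ to $p$ is the ramp from $m$ to $M$, up to time reversal.
\end{prpstn}

\begin{proof}
Time reversal preserves the bounds on $\ddot\nu$, so let $q<p$. Set $t_0=t(q)$ and let $t_1\le t(p)$ be the first time after $t_0$ at which $\nu=M$. Since $\nu-t^2/2$ is concave and $t_0$ is an interior local minimum, $\nu$ is differentiable at $t_0$ and $\dot\nu(t_0)=0$. If $\kappa>0$, then also $\dot\nu(t_1)=0$.

Let $t\in(t_0,t_1)$ be such that $a=\dot\nu(t)$ exists and is positive. For $r>0$, the upper jerk bound gives $\dot\nu(t-r)\ge a-r$, wherever the derivative exists. Hence $t-t_0\ge a$ and
\[
\nu(t)-m\ge\nu(t)-\nu(t-a)\ge a^2/2 .
\]
If $\kappa>0$, the lower jerk bound gives $\dot\nu(t+r)\ge a-r/\kappa$. Hence $t_1-t\ge\kappa a$ and $M-\nu(t)\ge\kappa a^2/2$. Thus, $\dot\nu\le\rho(\nu)$ a.e.\ on $(t_0,t_1)$. For $\delta>0$, it follows that the first integrand in
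\[
\int_{t_0}^{t_1}\phi(\nu)\left(1-\frac{\dot\nu}{\rho(\nu)+\delta}\right)dt
=\int_{t_0}^{t_1}\phi(\nu)\,dt-\int_m^M\frac{\phi(y)}{\rho(y)+\delta}\,dy
\]
is non-negative. Letting $\delta\to0$ proves the inequality. If $\phi>0$ and equality holds, then $t_1=t(p)$, and Fatou's lemma gives $\dot\nu=\rho(\nu)>0$ a.e. Then $t-t_0=\int_m^{\nu(t)}dy/\rho(y)$, which identifies the ramp.
\end{proof}

Given non-negative integers $c=(c_1,\dots,c_n)$, define
\[
\Delta(c)=\min_{\sigma\in\{-1,1\}^n}\left|\sum_{i=1}^n\sigma_ic_i\right| .
\]
\textsc{Partition} asks whether $\Delta(c)=0$, and is NP-complete~\cite{Karp}. In what follows, the constants implied by $O(\cdot)$ depend only on the parameters fixed in the theorems, including $\psi$. They never depend on $n$, on $c$, or on the quantities $C$ and $h$ introduced below.

\subsection*{Two-sided speed bounds}

Assume the hypotheses of Theorem~\ref{thm:two}, so that $\kappa>0$. Set
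\[
V=\frac{k+1}2,\qquad K=k(k+1).
\]
Choose $\omega$ such that $j^+\omega^2/2$ lies strictly between the two sides of~\eqref{eq:band}. In the normalized units, $v_{\min}<1/2$, $v_{\max}>V$ and $A>1$.

For $\theta$ near $1$, let $m(\theta)=V-k\theta^2/2$, so that $m(1)=1/2$. The \emph{dip} of parameter $\theta$ is the reversed ramp from $V$ to $m(\theta)$, followed by the ramp back to $V$. It lasts $2k\theta$ and, by~\eqref{eq:D}, its length is
\[
\Lambda(\theta)=K\left(\theta-\theta^3/3\right).
\]
Let $\psi$ be as in Theorem~\ref{thm:two}; the travel time corresponds to $\psi(y)=1/y$. Set $\phi(y)=y(\psi(y)-\psi(V))$. Then $\phi\ge0$ on $(0,V]$ and
\begin{equation}\label{eq:Psi}
\Psi(v)=\psi(V)\,|I|+\int\phi(\nu)\,dt .
\end{equation}
A dip contributes $G(\theta)=2R_\phi(m(\theta),V)$ to the last integral. Its length is stationary at $\theta=1$. Its cost is not, whatever $\psi$ is.

\begin{prpstn}\label{prop:G}
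Function $G$ is of class $C^2$ near $1$, and
\[
G'(1)=-k\int_0^1(1-r^2)\,\psi'\left(\frac{1+r^2}2\right)dr>0 .
\]
\end{prpstn}

\begin{proof}
Regularity follows from~\eqref{eq:R}. Set $y(r)=(1+r^2)/2$. Differentiating
\[
\tfrac12G(\theta)=\int_0^\theta\phi\left(m(\theta)+\tfrac{r^2}2\right)dr+\int_0^{\kappa\theta}\phi\left(V-\tfrac{r^2}{2\kappa}\right)dr
\]
and using $m(1)+1/2=V-\kappa/2=1$, we get $G'(1)=2k\bigl[\phi(1)-\int_0^1\phi'(y(r))\,dr\bigr]$. Now, $\phi'(y)=\psi(y)-\psi(V)+y\psi'(y)$, and integration by parts gives
\[
\int_0^1\bigl(\psi(y(r))-\psi(V)\bigr)dr=\phi(1)-\int_0^1r^2\psi'(y(r))\,dr .
\]
Hence $G'(1)=2k\int_0^1(r^2-y(r))\,\psi'(y(r))\,dr$, which is the stated formula.
\end{proof}

We now build the instance. Let $c_1,\dots,c_n$ be non-negative integers and $C=n+\sum_ic_i$. Let $h$ be a rational with $0<h\le h_0/C$, where $h_0$ is a sufficiently small positive rational constant. Define
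\[
\eta=h^7,\qquad \theta_i=\sqrt{1-h^2c_i^2/3+h^4},\qquad \ell_i=\Lambda(\theta_i)-K\theta_ih^2c_i^2 .
\]
Expanding the cubic $\Lambda$ at $\theta_i$ gives the identity
\begin{equation}\label{eq:cubic}
\Lambda(\theta_i+hy)=\ell_i-Kh^5y+Kh^2\left(\theta_i+\tfrac{hy}3\right)\left(c_i^2-y^2\right).
\end{equation}
Set $s_0=0$ and, for $i=1,\dots,n$, choose rationals $s_i$, $\underline m_i$, $\overline m_i$ such that
\[
0\le s_i-\sum_{l=1}^i\ell_l\le\eta,\qquad
0\le m(\theta_i+hc_i)-\underline m_i\le\eta,\qquad
\eta\le\overline m_i-m(\theta_i-hc_i)\le2\eta .
\]
They can be computed in time polynomial in the binary length of $c$ and $h$. Let $z_i=(s_{i-1}+s_i)/2$. Let $V_0=V_n=V$, and $V_i=V-\eta$ for $0<i<n$.

Instance $\mathcal B(c,h)$ has $I=[-1,s_n+1]$ and $a^\pm=\pm A$. On $[-1,0]$ and $[s_n,s_n+1]$ we set $v^\pm=V$. On $[s_{i-1},s_i]$ we set
\begin{align*}
v^+(s)&=V\wedge\bigl(\overline m_i+3|s-z_i|\bigr),\\
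v^-(s)&=\underline m_i\vee\bigl(V_{i-1}-3(s-s_{i-1})\bigr)\vee\bigl(V_i-3(s_i-s)\bigr).
\end{align*}
Note that $\underline m_i$ and $\overline m_i$ equal $1/2+O(h_0)$, and that $s_i-s_{i-1}=2K/3+O(h_0)$. Since $K>V$, the formulas on adjacent intervals agree, with $v^+(s_i)=V$ and $v^-(s_i)=V_i$. Thus, the bounds are continuous, and they take values in $[v_{\min},v_{\max}]$.

Let $\mathcal S$ be the set of $\sigma\in\{-1,1\}^n$ with $\sum_i\sigma_ic_i\ge0$. It is not empty. For $\sigma\in\mathcal S$, let $v_\sigma$ be the profile that performs, starting at $s=0$, consecutive dips of parameters $\theta_i+h\sigma_ic_i$, $i=1,\dots,n$, and has speed $V$ elsewhere.

\begin{prpstn}\label{prop:witness}
For each $\sigma\in\mathcal S$, profile $v_\sigma$ is feasible for $\mathcal B(c,h)$, and
\begin{equation}\label{eq:value}
\Psi(v_\sigma)=\psi(V)\,|I|+\sum_{i=1}^nG(\theta_i+h\sigma_ic_i).
\end{equation}
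\end{prpstn}

\begin{proof}
The jerk constraint holds by construction. For small $h_0$, we have $|\dot\nu|\le1+O(h_0)\le A$ and $|v_\sigma'|\le2+O(h_0)\le3$.

By~\eqref{eq:cubic}, the $i$-th dip ends at $\sum_{l\le i}(\ell_l-Kh^5\sigma_lc_l)$. Since $\sigma\in\mathcal S$, the last dip ends no later than $s_n$, so $v_\sigma=V$ on both end segments. Since $h^5C=O(h^4)$, the ends of the $i$-th dip are within $O(h^4)$ of $s_{i-1}$ and $s_i$, and its lowest point is within $O(h^4)$ of $z_i$. Then~\eqref{eq:flat} gives
\[
v_\sigma(s_i)\ge V-O(h^8)\ge V-\eta,\qquad
v_\sigma(z_i)\le m(\theta_i-hc_i)+O(h^8)\le\overline m_i .
\]
Together with $|v_\sigma'|\le3$ and $v_\sigma\le V$, this proves all speed bounds except $v_\sigma\ge\underline m_i$. The latter holds on the $i$-th dip by the choice of $\underline m_i$. On the rest of $[s_{i-1},s_i]$ it holds because $v_\sigma\ge V-O(h^4)$ there. Finally, \eqref{eq:value} follows from~\eqref{eq:Psi}.
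\end{proof}

\begin{prpstn}\label{prop:round}
For each feasible profile $v$ of $\mathcal B(c,h)$, there exists $\sigma\in\mathcal S$ such that
\[
\Psi(v)\ge\Psi(v_\sigma)-O(h^3).
\]
\end{prpstn}

\begin{proof}
Let $m_i$ be the minimum of $v$ on $[s_{i-1},s_i]$. Since $\underline m_i\le m_i\le v(z_i)\le\overline m_i$, it is attained at an interior point $q_i$, and
\[
m_i=m(\theta_i+hy_i)+O(\eta)\qquad\text{for some } y_i\in[-c_i,c_i].
\]

We first split the path at points of zero acceleration. For $0<i<n$, let $J_i$ be the connected component of $\{v\ge V-2\eta\}$ that contains $s_i$. It is a compact subinterval of $(q_i,q_{i+1})$. At its ends $v=V-2\eta$, whereas $v(s_i)\ge V-\eta$. Hence, the maximum of $v$ on $J_i$ is attained at an interior point $p_i$. Set also $p_0=0$ and $p_n=s_n$. As $v$ is of class $C^1$ and is constant on the end segments,
\[
v'(p_i)=0,\qquad V-\eta\le v(p_i)\le V,\qquad i=0,\dots,n .
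\]
Moreover, $p_{i-1}<q_i<p_i$, and any point of $[p_{i-1},p_i]$ outside $[s_{i-1},s_i]$ lies in $J_{i-1}$ or $J_i$. Thus, $v\ge m_i$ on $[p_{i-1},p_i]$.

Apply Proposition~\ref{prop:ramp} to the pairs $(q_i,p_{i-1})$ and $(q_i,p_i)$, once for the length and once for $\phi$. In all cases $M\in[V-\eta,V]$. Since $D$ and $R_\phi$ are Lipschitz near $(1/2,V)$, summing over $i$ gives
\begin{align}
s_n&\ge\sum_i\Lambda(\theta_i+hy_i)-O(n\eta),\label{eq:len}\\
\Psi(v)&\ge\psi(V)\,|I|+\sum_iG(\theta_i+hy_i)-O(n\eta).\label{eq:cost}
\end{align}
Here $n\eta=O(h^6)$. Set $Y=\sum_iy_i$ and $Q=\sum_i(c_i^2-y_i^2)$. Substitute~\eqref{eq:cubic} in~\eqref{eq:len}, and use $\theta_i+hy_i/3\ge1/2$ and $s_n\le\sum_i\ell_i+\eta$. We obtain
\[
0\le Q\le2h^3Y+O(h^4).
\]
Hence $Y\ge-O(h)$ and, since $Y\le C$, also $Q=O(h^2)$.

Choose $\sigma_i\in\{-1,1\}$ such that $\sigma_iy_i\ge0$. As $c_i$ is an integer, $|y_i-\sigma_ic_i|=c_i-|y_i|\le c_i^2-y_i^2$. Therefore, $\sum_i|y_i-\sigma_ic_i|\le Q$. The integer $\sum_i\sigma_ic_i$ is at least $Y-Q\ge-O(h)$, so it is non-negative for small $h_0$, and $\sigma\in\mathcal S$. Replacing $y_i$ with $\sigma_ic_i$ changes the sum in~\eqref{eq:cost} by $O(hQ)=O(h^3)$. The claim follows from~\eqref{eq:value}.
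\end{proof}

For part \textit{iii.} of Theorem~\ref{thm:two}, we use the following theorem of Abboud, Bringmann, Hermelin and Shabtay~\cite{ABHS}: \emph{under SETH, for every $\gamma'<1$ there exists $\delta>0$ such that Subset Sum, with $n$ positive integers and target $B$, cannot be solved in time $O(B^{\gamma'}2^{\delta n})$.}

\begin{prpstn}\label{prop:hardband}
The three statements of Theorem~\ref{thm:two} hold already for the instances $\mathcal B(c,h)$.
\end{prpstn}

\begin{proof}
By Propositions~\ref{prop:witness} and~\ref{prop:round}, these instances belong to the class considered in the theorem, and
\begin{equation}\label{eq:opt}
0\le\min_{\sigma\in\mathcal S}\Psi(v_\sigma)-\Psi^*\le O(h^3).
\end{equation}
Note also that $\min_{\sigma\in\mathcal S}\sum_i\sigma_ic_i=\Delta(c)$.

\textit{i.} Take $h=h_0/C$. For the travel time, $G(\theta)=2k\theta-\Lambda(\theta)/V$. By~\eqref{eq:cubic}, \eqref{eq:value} and $K/V=2k$,
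\[
T(v_\sigma)=T_0+2k(h+h^5)\sum_i\sigma_ic_i,\qquad
T_0=\frac{|I|-\sum_i\ell_i}V+2k\sum_i\theta_i .
\]
By~\eqref{eq:opt}, $T^*\le T_0$ if $\Delta(c)=0$, and $T^*\ge T_0+h$ otherwise. A rational $\bar T$ within $h/8$ of $T_0+h/2$ is computable in polynomial time and separates the two cases.

\textit{ii.} Both $\theta_i-1$ and $\ell_i-2K/3$ are $O(h^2c_i^2+h^4)$. Expanding $G$ at $1$ in~\eqref{eq:value} and using~\eqref{eq:opt}, we obtain
\begin{equation}\label{eq:general}
\Psi^*=\left(2+\tfrac23Kn\right)\psi(V)+nG(1)+G'(1)\,h\,\Delta(c)+O(h^2C^2).
\end{equation}
By Proposition~\ref{prop:G}, we can fix a rational $g\in(0,1)$ with $g\le G'(1)$. Take $h=h_1/C^2$, where the rational constant $h_1\le h_0$ is so small that the last term of~\eqref{eq:general} is at most $gh/10$ in absolute value. Approximate, within $gh/10$, the optimal values of $\mathcal B(c,h)$ and $\mathcal B(0,h)$, where $0$ is the list of $n$ zeros, and subtract the second from the first. The first two terms of~\eqref{eq:general} cancel, so $\psi$ need not be evaluated. The result is at most $2gh/5$ if $\Delta(c)=0$, and at least $3gh/5$ otherwise. An algorithm as in the statement would therefore solve \textsc{Partition} in polynomial time.

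\textit{iii.} Consider a Subset Sum instance with $n$ integers and target $B$. We may assume that no integer exceeds $B$. Let $S$ be their sum, and let $c$ be the list obtained by appending $|S-2B|$. Then some subset has sum $B$ if and only if $\Delta(c)=0$, and $C=O(nB)$. By the proof of part \textit{i.}, this is decided by approximating $T^*$ with $\varepsilon=h/4$, so that $1/\varepsilon=O(nB)$. An algorithm as in the statement would take time $B^\gamma(n+\log B)^{O(1)}$. For a fixed $\gamma'\in(\gamma,1)$, this is $O(B^{\gamma'}2^{\delta n})$ for all $\delta>0$, which contradicts SETH.
\end{proof}

\subsection*{Position-dependent acceleration bounds}

We turn to part \textit{ii.} of Theorem~\ref{thm:one}, where $\kappa=0$ is allowed. Choose $\omega$ such that $A=2$ in the normalized units. In the previous reduction, the partial sums were recorded in the positions of the peaks. Here they will be recorded in the speeds held on long zones.

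Function $D(\cdot,1)$ is strictly concave on $[0,1]$, has its maximum at $1/(k+1)$, and vanishes at $1$. Hence, there is a unique $b\in(1/(k+1),1)$ such that
\[
D(b,1)=D(0,1)=:D_0 .
\]
Set $b_+=0$ and $b_-=b$, and define
\[
\tau_\pm=2\tau(b_\pm,1),\qquad \beta_\pm=1/\partial_MD(b_\pm,1).
\]
We identify subscripts $\pm$ with signs $\pm1$. Clearly, $\tau_+>\tau_-$. Since $D$ is homogeneous of degree $3/2$,
\[
\partial_MD(m,1)=\tfrac32D(m,1)-m\,\partial_mD(m,1).
\]
As $\partial_mD(b,1)<0$, it follows that $\beta_+>\beta_->0$. In other words, the deep dip takes more time, but converts additional length into speed at a better rate. Write $\beta_\pm=\bar\beta\pm\tilde\beta$ and set
\[
\lambda=\frac{\tau_+-\tau_-}{\beta_+-\beta_-}>0,\qquad
\tau_*=\tau_+-\lambda\beta_+=\tau_--\lambda\beta_- .
\]
All these constants are algebraic, so they can be approximated in time polynomial in the number of digits required.

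Let $c_1,\dots,c_n$ be positive integers. Let $C$ be the larger of $\sum_{i=1}^nc_i$ and a sufficiently large integer constant. Set $c_0=c_{n+1}=1$ and
\[
h=C^{-9},\qquad \eta=h^2C^3,\qquad
\mu_i=\frac\lambda{hc_i}\quad(0\le i\le n+1),\qquad
X=h\bar\beta\sum_{i=1}^n(-1)^{n-i}c_i .
\]
Denote by $\langle x\rangle$ a rational in $[x,x+h^2]$, computed in polynomial time.

In instance $\mathcal A(c)$, interval $I$ consists of closed \emph{zones} $Z_0,\dots,Z_n$, separated by \emph{gaps}. Zone $Z_i$ has length $L_i$, and the $i$-th gap, between $Z_{i-1}$ and $Z_i$, has length $d_i$, where
\[
L_i=\langle\mu_i+\mu_{i+1}\rangle,\qquad d_i=\langle2D_0+hc_i+\eta\rangle .
\]
Let $z_i$ be the midpoint of the $i$-th gap and let $\Gamma=2(k+1)$. We set $a^\pm=0$ on the zones, $a^\pm=\pm2$ on the gaps, $v^-=0$, and
\begin{align*}
v^+(s)={}&\langle1+\beta_+hC\rangle\wedge\bigl(1+\Gamma\dist(s,Z_0)\bigr)\wedge\bigl(\langle1+X\rangle+\Gamma\dist(s,Z_n)\bigr)\\
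&\wedge\bigl(\langle b+\eta\rangle+\Gamma\dist(s,\{z_1,\dots,z_n\})\bigr).
\end{align*}
This instance is rational, has polynomial size, and admits every sufficiently small constant profile.

A feasible profile has a constant speed $1+x_i$ on $Z_i$. For $x\in[-1,1]^{n+1}$ and $\sigma\in\{-1,1\}^n$, define the \emph{slacks}
\[
e_0=-x_0,\qquad e_i=hc_i\beta_{\sigma_i}-x_{i-1}-x_i\quad(1\le i\le n),\qquad e_{n+1}=X-x_n .
\]
Their alternating sum telescopes:
\begin{equation}\label{eq:alt}
\sum_{i=0}^{n+1}(-1)^{n-i}e_i=h\tilde\beta\sum_{i=1}^n(-1)^{n-i}\sigma_ic_i .
\end{equation}
Their weighted sum is
\[
\sum_{i=0}^{n+1}\mu_ie_i=\mu_{n+1}X+\lambda\sum_{i=1}^n\beta_{\sigma_i}-\sum_{i=0}^n(\mu_i+\mu_{i+1})x_i .
\]
Set $T_1=\sum_{i=0}^nL_i+n\tau_*-\mu_{n+1}X$. Then, by the definition of $\tau_*$,
\begin{equation}\label{eq:lin}
\sum_{i=0}^nL_i(1-x_i)+\sum_{i=1}^n\tau_{\sigma_i}=T_1+\sum_{i=0}^{n+1}\mu_ie_i+O(h^2C),
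\end{equation}
where the error comes only from the rounding of $L_i$. We will also use
\begin{equation}\label{eq:sizes}
\frac\lambda{hC}\le\mu_i\le\frac\lambda h,\qquad T_1=\sum_{i=0}^nL_i+O(C).
\end{equation}

\begin{prpstn}\label{prop:yes}
Let $\sigma\in\{-1,1\}^n$ satisfy $\sum_{i=1}^n(-1)^{n-i}\sigma_ic_i=0$. Then $\mathcal A(c)$ has a feasible profile $u_\sigma$ whose slacks all vanish and such that $T(u_\sigma)\le T_1+O(C^{-6})$. If $\sigma_i=-1$, its minimum on the $i$-th gap is $b$.
\end{prpstn}

\begin{proof}
Set $x_0=0$ and $x_i=hc_i\beta_{\sigma_i}-x_{i-1}$. Then $|x_i|\le\beta_+hC$ and $e_0=\dots=e_n=0$. By~\eqref{eq:alt}, also $e_{n+1}=0$, that is, $x_n=X$. Let $m_i=b$ if $\sigma_i=-1$, and $m_i=h^2$ if $\sigma_i=1$.

Let $u_\sigma=1+x_i$ on $Z_i$. On the $i$-th gap, let $u_\sigma$ follow the reversed ramp from $1+x_{i-1}$ to $m_i$, then the ramp to $1+x_i$, and then keep this speed. The two ramps fit in the gap since, for large $C$,
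\[
D(m_i,1+x_{i-1})+D(m_i,1+x_i)=2D_0+hc_i+O(h^2C^2)\le d_i .
\]
The remaining length is $O(\eta)$. The acceleration is at most $2$ in absolute value. The jerk constraint holds too: if $\kappa=0$, the acceleration jumps at the upper ends of the ramps, but always downwards.

The lowest point in the $i$-th gap is within $O(hC)$ of $z_i$. If $\sigma_i=-1$, then~\eqref{eq:flat} gives $u_\sigma(z_i)\le b+O(h^2C^2)\le b+\eta$. If $\sigma_i=1$, the acceleration bound gives $u_\sigma(z_i)^2=O(hC)$, so $u_\sigma(z_i)<b$. Function $u_\sigma\vee b$ is Lipschitz with constant $2/b\le\Gamma$. It is at most $1+\beta_+hC$ everywhere, equals $1$ on $Z_0$ and $1+X$ on $Z_n$, and is at most $b+\eta$ at each $z_i$. Hence $u_\sigma\le v^+$.

The time spent in the $i$-th gap is $\tau_{\sigma_i}+O(hC)$. The time spent in $Z_i$ is $L_i/(1+x_i)=L_i(1-x_i)+O(hC^2)$. By~\eqref{eq:lin}, $T(u_\sigma)=T_1+O(hC^3)$.
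\end{proof}

\begin{prpstn}\label{prop:no}
Let $v$ be feasible for $\mathcal A(c)$, with $T(v)\le T_1+1$. Let $1+x_i$ be its speed on $Z_i$ and $m_i$ its minimum on the closure of the $i$-th gap. Then there exists $\sigma\in\{-1,1\}^n$ such that
\begin{itemize}
\item[\textit{i.}] $m_i=b_{\sigma_i}+O(hC^3)$, for $1\le i\le n$;
\item[\textit{ii.}] $e_i\ge-O(h^2C^6)$, for $0\le i\le n+1$;
\item[\textit{iii.}] $T(v)\ge T_1+\lambda\tilde\beta\,\Delta(c)/C-O(C^{-2})$.
\end{itemize}
\end{prpstn}

\begin{proof}
We first show that all $x_i$ are small. From $1/(1+x)\ge1-x$ and~\eqref{eq:sizes},
\[
\sum_iL_ix_i\ge\sum_iL_i-T(v)\ge-O(C).
\]
The speed bound gives $x_i\le O(hC)$, so each term of the first sum is at most $O(C)$. Hence, each term is at least $-O(C^2)$. Since $L_i\ge\lambda/(hC)$, we get $|x_i|=O(hC^3)$.

\textit{i.} Since $m_i\le\langle b+\eta\rangle$ and $b<1$, the minimum $m_i$ is attained inside the gap. If $\kappa>0$, then $v'=0$ at both ends of the gap. Apply Proposition~\ref{prop:ramp} between the minimum point and each end. As $D$ is increasing in $M$,
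\begin{equation}\label{eq:gap}
\begin{aligned}
d_i&\ge D(m_i,1+x_{i-1})+D(m_i,1+x_i)\\
&=2D(m_i,1)+\partial_MD(m_i,1)\,(x_{i-1}+x_i)+O(h^2C^6).
\end{aligned}
\end{equation}
The expansion is uniform because $m_i$ stays away from $1$. In particular, $D(m_i,1)-D_0\le O(hC^3)$. By strict concavity, there is a constant $\delta>0$ such that $D(m,1)-D_0\ge\delta\min\{m,b-m\}$ on $[0,b]$. Thus, if $m_i\le b$, it lies within $O(hC^3)$ of $0$ or of $b$. If $m_i>b$, then $m_i-b=O(\eta)$. This defines $\sigma_i$. It also shows that, in both cases, $D(m_i,1)\ge D_0-O(\eta)$.

\textit{ii.} By part \textit{i.}, $\partial_MD(m_i,1)=1/\beta_{\sigma_i}+O(hC^3)$. Substituting this and the lower bound on $D(m_i,1)$ in~\eqref{eq:gap}, we get
\[
hc_i\ge\frac{x_{i-1}+x_i}{\beta_{\sigma_i}}-O(h^2C^6).
\]
This is the claim for $1\le i\le n$. The speed bounds on $Z_0$ and $Z_n$ give $e_0\ge0$ and $e_{n+1}\ge-h^2$.

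\textit{iii.} By Proposition~\ref{prop:ramp} with $\phi=1$, the time spent in the $i$-th gap is at least
\[
\tau(m_i,1+x_{i-1})+\tau(m_i,1+x_i)=\tau_{\sigma_i}+O(hC^3).
\]
The time spent in $Z_i$ is at least $L_i(1-x_i)$. By part \textit{ii.}, $e_i\ge|e_i|-O(h^2C^6)$. Hence, \eqref{eq:lin} and~\eqref{eq:sizes} give
\[
T(v)\ge T_1+\sum_{i=0}^{n+1}\mu_ie_i-O(hC^4)
\ge T_1+\frac\lambda{hC}\sum_{i=0}^{n+1}|e_i|-O(hC^7).
\]
By~\eqref{eq:alt}, $\sum_i|e_i|\ge h\tilde\beta\,\Delta(c)$, where $c=(c_1,\dots,c_n)$. Since $hC^7=C^{-2}$, the claim follows.
\end{proof}

\begin{prpstn}\label{prop:hardzones}
Deciding whether $T^*\le\bar T$ is NP-hard on the instances $\mathcal A(c)$. Moreover, $\mathcal A((1,1))$ has no greatest feasible profile.
\end{prpstn}

\begin{proof}
If $\Delta(c)=0$, there are signs as in Proposition~\ref{prop:yes}, so $T^*\le T_1+O(C^{-6})$. If $\Delta(c)\ge1$, Proposition~\ref{prop:no} gives
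\[
T^*\ge T_1+\min\bigl\{1,\ \lambda\tilde\beta/C-O(C^{-2})\bigr\}.
\]
Since $C$ is large, the threshold $\bar T=\langle T_1+\lambda\tilde\beta/(2C)\rangle$ separates the two cases.

For $c=(1,1)$, Proposition~\ref{prop:yes} applies to both $\sigma=(1,1)$ and $\sigma=(-1,-1)$. Assume that a feasible profile $v$ lies above $u_{(1,1)}$ and $u_{(-1,-1)}$. Then $T(v)\le T_1+1$, so Proposition~\ref{prop:no} applies to $v$. From $v\ge u_{(-1,-1)}$ we get $m_1\ge b$, so the first sign associated with $v$ is $-1$. From $v\ge u_{(1,1)}$ we get $x_0+x_1\ge h\beta_+$. Hence $e_1\le h(\beta_--\beta_+)=-2h\tilde\beta$. On the other hand, $e_1\ge-O(h^2C^6)=-O(hC^{-3})$, a contradiction for large $C$.
\end{proof}

\end{document}
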